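# Taming a Dense Factor Zoo

Claude

*Autonomous unpublished manuscript*

## Abstract

A new asset pricing factor must be judged against hundreds of existing ones. Feng, Giglio, and Xiu (2017) derive a root-$T$ normal limit for its risk price under exact sparsity, a sparse eigenvalue condition, and a growing number of test assets. We obtain such a limit, for a new estimator, without any of the three. The control factors may be weak, useless, or collinear, and all of them may be priced. When returns have bounded variance and the relevant coefficient vectors have $\ell_1$ norm of order $L$, the rate condition for $p$ controls is $L^2\log(p\vee T)=o(T^{1/2})$. For $s$-sparse coefficients of bounded Euclidean norm, this raises the admissible $s$ from $T^{1/4}$ to $T^{1/2}$, up to logarithms. We prove that the condition is necessary for any estimator. The method repeatedly applies the square-root LASSO to its own errors-in-variables bias, measured each time on fresh data.

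Key words: Factors, Risk Price, Dense Stochastic Discount Factor, Weak Factors, Errors in Variables, Square-Root LASSO.

## 1 Introduction

Does a proposed factor $g_t$ help to price assets once a large collection $h_t$ of known factors is taken into account? The answer is given by its loading $\lambda_g$ in the stochastic discount factor (SDF). Inference on this loading is difficult because the controls are numerous, many of them carry nearly the same information, and their covariances with returns must be estimated.

Feng, Giglio, and Xiu (2017), hereafter FGX, address the problem by double selection. Their main theorem concerns $n$ assets, $p$ controls, and $T$ periods. It gives a root-$T$ normal limit if three coefficient arrays are $s$-sparse, the matrix of return-factor covariances has sparse eigenvalues bounded away from zero, and

$$s^2T^{1/2}(n^{-1}+T^{-1})\log(n\vee p\vee T)=o(1).\tag{1}$$

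These conditions leave little room for a zoo. We show that, with the accompanying moment bounds, they force $p=O(s)$. If returns have bounded variance, they force $p=O(1)$.

This paper replaces the sparsity conditions with norm bounds and drops the eigenvalue condition on the controls. Suppose the SDF loadings, and the coefficients that hedge the exposures to $g_t$ against those to $h_t$, have $\ell_1$ norm of order $L$. Suppose also that the corresponding factor combinations and the returns have bounded variance. We prove asymptotic normality, uniformly over the model and for serially dependent data, under

$$L^2\log(p\vee T)=o(T^{1/2}).\tag{2}$$

There is no condition on $n$, and $p$ may be as large as $\exp(T^{1/6})$. In the setting of FGX, under standard regularity conditions, the asymptotic variance is the same as theirs. We also prove a converse: when $p$ exceeds $L^2$ by a polynomial factor and (2) fails, no estimator has a uniformly valid root-$T$ normal limit.

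The main obstacle is the measurement error in the covariances. A penalized regression fits part of that error, and the usual bound on the resulting bias is too large to reach (2). We measure the fitted error on a new block of data and regress it on the original covariances. This creates a smaller error of the same kind, so we repeat. The errors decay geometrically, and what the regressions leave unexplained is nearly orthogonal to every control. All of these steps use a vanishing fraction of the sample.

Our work relates first to inference on factor models with many candidates. Feng et al. (2020) is the published version of FGX, which builds on Belloni et al. (2014); our statements about their assumptions refer to the 2017 version. Borri et al. (2026) develop a debiased forward-selection estimator for approximately sparse loadings. Kozak et al. (2020) and He et al. (2024) give evidence against sparsity. Giglio et al. (2021) and Anatolyev and Mikusheva (2022) study risk premia with weak factors, and the latter split the time series to remove errors-in-variables bias.

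It relates also to high-dimensional moment models. The rates of Belloni et al. (2017) and Gautier and Rose (2021) depend on sensitivity constants, which are analogues of restricted eigenvalues. Hirshberg (2021) analyzes constrained least squares with noisy regressors. The closest results without eigenvalue conditions are those of Bennett et al. (2023a,b), for independent data and conditional moment restrictions. Our bound on the hedging coefficients is a linear form of their strong identification condition. Under that condition they require the nuisance class to have complexity, measured by its critical radius, of order $o(T^{-1/3})$. The corresponding quantity here is $L\{\log(p\vee T)/T\}^{1/2}$, and (2) asks only that it be $o(T^{-1/4})$. Graham and Rotnitzky (2026) show how Wald inference can fail without such a condition.

Several ingredients are borrowed. The square-root LASSO is due to Belloni et al. (2011), and its robustness to perturbed regressors to Xu et al. (2010). Our pilot estimate is a minimum-variance SDF in the spirit of Hansen and Jagannathan (1991) and of the minimum-norm estimates of Bennett et al. The last step is an orthogonal score evaluated on held-out data, as in Chernozhukov et al. (2018). Shrinking a residual geometrically with fresh batches recalls the golfing scheme of Gross (2011). The lower bound uses sparse mixtures, as in Cai and Guo (2017). Our contributions are the correction recursion, its analysis, and the resulting sharp threshold.

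Section 2 presents the model, the estimator, and its limit theory. Section 3 shows that the rate condition is necessary. Section 4 concludes. Assumptions and proofs are in the appendix.

## 2 Methodology

### 2.1 Model Setup

We observe returns $r_t\in\mathbb R^n$ and factors $f_t=(g_t^\top,h_t^\top)^\top\in\mathbb R^{d+p}$ for $t\le T$, with $d$ fixed. Let $v_t=f_t-\mathrm Ef_t$. Up to scale, the SDF is $m_t=1-\lambda^\top v_t$, where $\lambda=(\lambda_g^\top,\lambda_h^\top)^\top$. Exact pricing means that

$$\mathrm Er_t=\iota_n\gamma_0+C_g\lambda_g+C_h\lambda_h,\qquad (C_g:C_h)=\mathrm{Cov}(r_t,f_t).$$

We remove the zero-beta rate by centering across assets. Define

$$x_t=n^{-1/2}(I_n-n^{-1}\iota_n\iota_n^\top)r_t,\qquad \mu=\mathrm Ex_t,\qquad D=(D_g:D_h)=\mathrm{Cov}(x_t,f_t).$$

The model consists of a pricing equation and a cross-sectional projection:

$$\mu=D\lambda+\alpha,\qquad D_g=D_h\chi+D_e.\tag{3}$$

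Here $\chi$ is $p\times d$, with columns $\chi_k$. In the leading case $\alpha=0$ and $D_h^\top D_e=0$; the appendix allows small departures from both. As in FGX, $D_e^\top D_e$ is bounded away from singularity. Thus the new factors have exposures that the controls do not span. No rank or strength condition is placed on $D_h$, and $\lambda_h$ need not be identified.

Write $\sigma(a)=\mathrm{Var}(a^\top f_t)^{1/2}$, and identify $b\in\mathbb R^p$ with $(0,b^\top)^\top\in\mathbb R^{d+p}$. The SDF volatility $\sigma(\lambda)$ is bounded. Three numbers $L,B,\nu\ge1$, which may grow with $T$, describe the size of the problem:

$$\|\lambda\|_1\le L,\qquad \|\chi_k\|_1/L+\sigma(\chi_k)\le B,\qquad \mathrm{tr}\,\mathrm{Var}(x_t)\lesssim\nu^2.$$

Bounded return variances give $\nu=1$ for every $n$. Set

$$\Lambda=\log(p\vee T),\qquad \epsilon=\nu L(\Lambda/T)^{1/2},\qquad \Delta=B\epsilon^2T^{1/2}=\frac{B\nu^2L^2\Lambda}{T^{1/2}}.\tag{4}$$

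When $B$ and $\nu$ are bounded, $\Delta=o(1)$ is condition (2).

### 2.2 Challenges with Existing Methods

Let $\widehat C_h$ be the full-sample covariance matrix of $r_t$ with $h_t$. Let $\phi_{\min}(k)$ be the minimum of $n^{-1}\|\widehat C_hb\|^2$ over unit vectors with at most $k$ nonzero entries. FGX need this quantity to stay away from zero for some $k$ with $k/s\to\infty$. But returns of limited variance cannot covary strongly with many factors in distinct directions.

**Proposition 1.** *In every sample and for every $k\le p$,*

$$\phi_{\min}(k)\le\frac1k\Big(\frac1n\sum_{i=1}^n\widehat{\mathrm{Var}}(r_{it})\Big)\max_{j\le p}\widehat{\mathrm{Var}}(h_{jt}).$$

*Consequently, the FGX conditions recalled in Appendix A.2 imply $p=O(s)$. If the average return variance is bounded, they imply $p=O(1)$.*

Without an eigenvalue condition, one can still fit an SDF whose pricing errors are of order $\epsilon$. For bounded $B$, one can also estimate $D_e$ with error of order $\epsilon^{1/2}$. The usual analysis of an orthogonal score bounds its bias by the product $\epsilon^{3/2}$, which explains the requirement $\epsilon=o(T^{-1/3})$. We do not improve either rate. We instead make the two errors nearly orthogonal, so that their inner product is of order $\epsilon^2$, up to a slowly growing factor and negligible noise.

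### 2.3 An Iterated Two-Pass Regression Approach

Choose a slowly growing sequence $\ell$ with

$$\ell\to\infty,\qquad \ell\le\log T,\qquad \ell^3\Delta\to0.\tag{5}$$

Such a sequence exists whenever $\Delta\to0$. Put $\delta=\ell\epsilon$, $\kappa=\ell^2\epsilon$, and $J=\lceil\log_2T\rceil$.

Divide the sample into successive blocks $I_0,I_1,\ldots,I_J,I_*$, discarding $k_T=\lceil\log^2T\rceil$ periods between neighbors. The training block $I_j$ has length $\lfloor T/\{\ell(j\vee1)^2\}\rfloor$. The final block $I_*$ takes the rest, so $|I_*|/T\to1$.

Let $\bar x^{(j)}$ and $\widehat D^{(j)}$ be the sample versions of $\mu$ and $D$ on $I_j$, and let $\widehat\sigma$ be the sample version of $\sigma$ on $I_0$. Define a square-root LASSO on the controls by

$$\mathcal S(y;\tau)\in\arg\min_{b\in\mathbb R^p}\big\{\|y-\widehat D^{(0)}b\|+\tau\widehat N(b)\big\},\qquad \widehat N(b)=\|b\|_1/L+\widehat\sigma(b).\tag{6}$$

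The estimator has four steps.

**(1) Pilot SDF.** Find the least volatile SDF that approximately prices the assets:

$$\widetilde\lambda\in\arg\min_a\big\{\widehat\sigma(a):\ \|a\|_1\le L,\ \|\bar x^{(0)}-\widehat D^{(0)}a\|\le\delta\big\}.$$

**(2) Hedged portfolios.** For $k\le d$, let $\widehat\chi_k=\mathcal S(\widehat D^{(0)}_{g,k};\kappa)$, where $\widehat D^{(0)}_{g,k}$ is the $k$th column of $\widehat D^{(0)}_g$. Set

$$\widehat D_e=\widehat D_g^{(0)}-\widehat D_h^{(0)}\widehat\chi,\qquad \widehat W=\widehat D_e(\widehat D_e^\top\widehat D_e)^{-1}.$$

**(3) Iterated correction.** Start from $e_1=\bar x^{(1)}-\widehat D^{(1)}\widetilde\lambda$. For $j=1,\ldots,J-1$, compute

$$b_j=\mathcal S(e_j;j\kappa),\qquad e_{j+1}=(\widehat D^{(0)}-\widehat D^{(j+1)})b_j.\tag{7}$$

Set $\widehat a=\widetilde\lambda+\sum_{j<J}b_j$.

**(4) Final estimation.** Report

$$\widehat\lambda_g=\widetilde\lambda_g+\widehat W^\top(\bar x^{(*)}-\widehat D^{(*)}\widehat a).\tag{8}$$

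Every program is convex, and ties are broken by smallest Euclidean norm. If Step 1 is infeasible, set $\widetilde\lambda=0$. If the inverse in Step 2 does not exist, set $\widehat W=0$.

In (7), the regression residual is not passed to the next round. Only the errors-in-variables component of the fit is passed on, and this is why the recursion contracts.

The inputs $L$ and $\nu$ need only be upper bounds. For $\nu=1$ and bounded $B$, the choices $\ell=\log\log T$ and $L^2=T^{1/2}/(\ell^4\Lambda)$ satisfy (5) and involve no unknown quantity.

### 2.4 Statistical Inference

Let $W=D_e(D_e^\top D_e)^{-1}$ and $y_t=W^\top(x_t-\mu)$. For a fixed vector $a$, define

$$\psi_t(a)=y_t(1-a^\top v_t)+W^\top Da,\qquad \Pi(a)=\sum_{k=-\infty}^{\infty}\mathrm E\,\psi_0(a)\psi_k(a)^\top.$$

The process $\psi_t(a)$ has mean zero. The data-generating process may change with $T$, so the following limits hold uniformly over the model.

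**Theorem 1.** *Suppose Assumptions A.1–A.4 hold and $B\nu^2L^2\log(p\vee T)=o(T^{1/2})$. Choose $\ell$ as in (5). Then, for any number of assets $n$,*

$$T^{1/2}\,\Pi(\widetilde\lambda)^{-1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N_d(0,I_d),$$

*where $\Pi(\widetilde\lambda)=O_p(1)$ and $\sigma(\widetilde\lambda)\le\sigma(\lambda)+o_p(1)$. If in addition*

$$\sigma(\lambda)\le\sigma_*+o(1),\qquad \sigma_*=\min\{\sigma(a):\|a\|_1\le L,\ \|\mu-Da\|\le2\delta\},\tag{9}$$

*then $\Pi(\widetilde\lambda)-\Pi(\lambda)\xrightarrow{p}0$.*

Condition (9) says that no appreciably less volatile SDF nearly prices the assets. It is not needed for inference, because $\Pi(\widetilde\lambda)$ can always be estimated. For $t\in I_*$, let $\widehat\psi_t$ be $\widehat W^\top(x_t-\bar x^{(*)})\{1-\widehat a^\top(f_t-\bar f^{(*)})\}$ minus its average over $I_*$.

**Theorem 2.** *Suppose the conditions of Theorem 1 hold, without (9). Let $M\to\infty$ with $M^3/T\to0$. Then the Newey and West (1987) estimator*

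$$\widehat\Pi=\frac1{|I_*|}\sum_{t,t'\in I_*}\Big(1-\frac{|t-t'|}{M+1}\Big)_+\widehat\psi_t\widehat\psi_{t'}^\top$$

*satisfies $\widehat\Pi-\Pi(\widetilde\lambda)\xrightarrow{p}0$. Hence $T^{1/2}\widehat\Pi^{-1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N_d(0,I_d)$.*

The table gives the rate condition in four cases, with $\nu$ and $\sigma(\chi_k)$ bounded. No case restricts $n$, the eigenvalues of $D_h^\top D_h$, or the sparsity of the time-series regression of $g_t$ on $h_t$.

| Entries of $\lambda_h$ and $\chi_k$ | Order of $L$ | Rate condition |
|---|---|---|
| $s$ nonzero, each bounded | $s$ | $s^2\Lambda=o(T^{1/2})$ |
| $s$ nonzero, bounded Euclidean norm | $s^{1/2}$ | $s\Lambda=o(T^{1/2})$ |
| dense, $j$th largest of order $1/j$ | $\log p$ | $\Lambda\log^2p=o(T^{1/2})$ |
| dense, all of order $1/p$ | $1$ | implied by Assumption A.1 |

The assumptions are compatible with $p$ far above $n$ and $T$. For example, let

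$$r_t=\mathrm Er_t+n^{1/2}(q_1z_t+q_2F_t)+u_t,\qquad g_t=z_t+F_t,\qquad h_{jt}=c_jF_t+\varepsilon_{jt}.$$

Take all shocks to be independent standard normal, and $q_1,q_2$ orthonormal and orthogonal to $\iota_n$. Let the $c_j\in[0,1]$ average at least $1/2$. Then $D_e=q_1$, $\chi=\iota_p/\sum_jc_j$, and $B$ is bounded. Theorem 1 applies to every $\lambda$ with bounded $\ell_1$ norm, although $D_h$ has rank one.

The next result recovers the FGX limit. In it, $z_t$ is the residual of $g_t$ from its time-series projection on $h_t$, $\Sigma_z=\mathrm{Var}(z_t)$, and $u_t$ is the residual of $r_t$ from its projection on $f_t$.

**Proposition 2.** *Suppose the FGX conditions hold, together with Assumptions A.1(a,b) and A.4. Suppose also that $\|\mathrm{Var}(f_t)\|=O(1)$ and $\|\mathrm{Var}(u_t)\|=o(n)$. Then all conditions of Theorem 1, including (9), hold with $L\asymp\nu\asymp s^{1/2}$ and $B\asymp1$. Moreover, $\Pi(\lambda)$ differs by $o(1)$ from the FGX variance, the long-run covariance matrix of $m_t\Sigma_z^{-1}z_t$.*

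For independent Gaussian data, nothing is lost when (9) fails. In that case

$$\Pi(a)=\{1+\sigma(a)^2\}\mathrm{Var}(y_t)+(W^\top Da)(W^\top Da)^\top.\tag{10}$$

Lemma 3 gives $D(\widetilde\lambda-\lambda)=o_p(1)$, so $\Pi(\widetilde\lambda)\preceq\Pi(\lambda)+o_p(1)I_d$.

## 3 Necessity of the Rate Condition

Take $d=1$, $\nu=1$, any $n\ge3$, and a constant $K\ge2$ in the assumptions. Let $\mathcal P_T$ be the set of i.i.d. Gaussian laws that satisfy Assumptions A.1–A.4 with $\alpha=0$ and $D_h^\top D_e=0$. On this set $\lambda_g=W^\top\mu$ is identified.

**Theorem 3.** *Suppose $\log p\le T^{1/6}$, and that $p\ge T^{c_0}$ and $L^2\le p^{1-c_0}$ for some constant $c_0\in(0,1)$.*

*(i) If $\Delta\not\to0$, there are no statistics $\check\lambda_g$ and $\check\Pi>0$ such that, along every sequence of laws in $\mathcal P_T$,*

$$\check\Pi=O_p(1)\quad\text{and}\quad T^{1/2}\check\Pi^{-1/2}(\check\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N(0,1).$$

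*(ii) If $\Delta\to\infty$, no estimator of $\lambda_g$ is root-$T$ consistent uniformly over $\mathcal P_T$.*

In this range, therefore, root-$T$ normal inference is possible **if and only if**

$$BL^2\log p=o(T^{1/2}).$$

The laws used in the proof have $O(L^2\vee\log p)$ nonzero coefficients, so assuming exact sparsity at that level would not help. They contain many priced factors, each too weak to be detected, whose common exposure is tilted slightly toward or away from that of $g_t$.

## 4 Conclusion

The risk price of a new factor can be tested against a dense and arbitrarily collinear set of controls, with any number of test assets. With bounded return variances, feasibility is determined by $BL^2\log p/T^{1/2}$, and the iterated estimator works throughout the feasible range.

The results are asymptotic, and we have not studied finite-sample tuning. They require the new factor to have a strong unspanned exposure. They do not show that double selection itself is valid under the weaker assumptions, or that the dependence on $\nu$ is optimal when return variances diverge.

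## Appendix A Technical Details

### A.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The largest absolute entry is $\|\cdot\|_{\mathrm{MAX}}$, and $\|Z\|_{L_q}=(\mathrm E\|Z\|^q)^{1/q}$. Constants in $\lesssim$ depend only on $d$ and the fixed constants in the assumptions. Inequalities are asserted for all large $T$.

The coefficient $\beta(k)$ is the total variation distance between two laws: the joint law of the data up to time $0$ and from time $k$ onward, and the product of the two marginal laws. We use two standard facts.

**(T1)** The joint law of $m$ stretches of data, separated by at least $k$ periods, is within $(m-1)\beta(k)$ in total variation of the product of their marginal laws. This follows from the definition by induction; see Yu (1994).

**(T2)** For independent mean-zero $Y_i$ in a Hilbert space and $q\ge2$,

$$\Big\|\sum_iY_i\Big\|_{L_q}\le C\Big\{q^{1/2}\Big(\sum_i\mathrm E\|Y_i\|^2\Big)^{1/2}+q\,\big\|\max_i\|Y_i\|\big\|_{L_q}\Big\},$$

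where $C$ is an absolute constant (Pinelis, 1994, Theorem 4.1).

### A.2 Technical Assumptions

Fix $K\ge1$ and a nonnegative sequence $\zeta=o(T^{-1/2})$.

**Assumption A.1 (Sampling).**

*(a) The process $(r_t,f_t)$ is strictly stationary, with $\beta(k)\le Ke^{-k/K}$.*

*(b) Every linear combination $\xi$ of the entries of $x_t-\mu$, or of the entries of $v_t$, satisfies $\|\xi\|_{L_q}\le Kq\|\xi\|_{L_2}$ for all $q\ge2$. Also, $\max_j\mathrm{Var}(f_{jt})\le K$ and $\|\mathrm{Var}(x_t)\|\le K$.*

*(c) $\mathrm{tr}\,\mathrm{Var}(x_t)\le K\nu^2$ and $\log p\le T^{1/6}$.*

**Assumption A.2 (Pricing).** *The first equation in (3) holds with $\|\lambda\|_1\le L$, $\sigma(\lambda)\le K$, and $\|\alpha\|\le K\epsilon$.*

**Assumption A.3 (Identification).** *The second equation in (3) holds with $\|\chi_k\|_1/L+\sigma(\chi_k)\le B$ for $k\le d$, and*

$$K^{-1}I_d\preceq D_e^\top D_e\preceq KI_d,\qquad L\|D_h^\top D_e\|_{\mathrm{MAX}}+\|D_e^\top\alpha\|\le\zeta.$$

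The last inequality holds with $\zeta=0$ when pricing is exact and $D_e$ is the least-squares residual.

**Assumption A.4 (Nondegeneracy).** *$\Pi(a)\succeq K^{-1}I_d$ whenever $\|a\|_1\le L$ and $\sigma(a)\le2K$.*

Propositions 1 and 2 use the following parts of the FGX conditions, along with exact pricing and (1). None of them is used in Theorems 1–3.

**(F1)** For some $l_n\to\infty$ and $K_1>0$, with probability approaching one, $n^{-1}\|(\iota_n:\widehat C_h)b\|^2\ge K_1\|b\|^2$ for all $b$ with at most $l_ns$ nonzero entries.

**(F2)** In the time-series projection $r_t=\mathrm Er_t+(\beta_g:\beta_h)v_t+u_t$, each row of $\beta_h$ has $\ell_1$ norm $O(s)$. The entries of $\beta_g$, $C_g$, $C_h$, $\mathrm{Cov}(r_t,m_t)$, and $\mathrm{Var}(u_t)$ are bounded, and $\max_j\widehat{\mathrm{Var}}(h_{jt})=O_p(1)$.

**(F3)** $C_g$ is a linear combination of the columns of $(\iota_n:C_h)$ plus a matrix $C_e$, with $\lambda_{\min}(n^{-1}C_e^\top C_e)\gtrsim1$ and $\|C_e^\top(\iota_n:C_h)\|_{\mathrm{MAX}}\lesssim n^{1/2}$.

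These come from their Assumptions A.3–A.5. The bound on $\beta_g=\mathrm{Cov}(r_t,z_t)\Sigma_z^{-1}$ also uses $\|\Sigma_z^{-1}\|\lesssim1$, as does the proof of their Lemma 3.

### A.3 Proof of Main Theorems

By (T1), making the blocks independent changes their joint law by at most $(J+1)\beta(k_T)=o(1)$. We therefore take them to be independent in the proofs of Theorems 1 and 2 and of Lemmas 2–5. Since $\epsilon T^{1/2}\ge1$, condition (5) gives

$$B\kappa\delta=\ell^3\Delta T^{-1/2}=o(T^{-1/2}),\qquad \ell B\kappa\le\ell^3\Delta=o(1),\qquad \zeta\le\delta.\tag{A.1}$$

Write $G=\widehat D_e-D_e$.

**Proof of Theorem 1.** We work on the event $\mathcal E_J$ of Lemma 2, whose probability tends to one. By (8), $\widehat\lambda_g-\lambda_g=A_1+A_2$, where

$$A_1=\widehat W^\top(\mu-D\widehat a)-(\lambda_g-\widetilde\lambda_g),\qquad A_2=\widehat W^\top\{(\bar x^{(*)}-\mu)-(\widehat D^{(*)}-D)\widehat a\}.$$

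Consider $A_1$. We have $\widehat a_g=\widetilde\lambda_g$, and $\|\widehat a\|_1\le2L$ by Lemma 5. Identity (A.6) therefore gives

$$\widehat D_e^\top\widehat D_eA_1=G^\top(\mu-D\widehat a)+(D_e^\top D_g-\widehat D_e^\top\widehat D_e)(\lambda_g-\widetilde\lambda_g)+O(\zeta).$$

The first term is $o_p(T^{-1/2})$ by Lemma 5. The second is $O(B\kappa\delta)$ by Lemmas 3 and 4. The matrix $\widehat D_e^\top\widehat D_e$ has a bounded inverse by Lemma 4. Hence $A_1=o_p(T^{-1/2})$.

For $A_2$, condition on the training blocks. Lemmas 4 and 5 give $\|\widehat W-W\|=o(1)$ and $\sigma(\widehat a-\widetilde\lambda)=o(1)$. By (A.5), replacing $(\widehat W,\widehat a)$ with $(W,\widetilde\lambda)$ changes $A_2$ by $o_p(T^{-1/2})$. The product of sample means in the sample covariance is $O_p(T^{-1})$ by Lemma 1(i). Thus

$$\widehat\lambda_g-\lambda_g=\frac1{|I_*|}\sum_{t\in I_*}\psi_t(\widetilde\lambda)+o_p(T^{-1/2}).$$

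Lemma 3 gives $\sigma(\widetilde\lambda)\le\sigma(\lambda)+2/\ell$, so $\widetilde\lambda$ lies in the set in Assumption A.4. On that set $\|\psi_t(a)\|_{L_4}\lesssim1$, and hence $\|\Pi(a)\|\lesssim1$. Lemma 1(iii) gives the normal limit along every deterministic sequence in the set, and therefore uniformly over it. The first claim follows because $\widetilde\lambda$ is independent of $I_*$ and $|I_*|/T\to1$.

Finally, $\lambda$ and $\widetilde\lambda$ both lie in the convex set in (9). By the parallelogram law,

$$\sigma(\widetilde\lambda-\lambda)^2=2\sigma(\widetilde\lambda)^2+2\sigma(\lambda)^2-4\sigma\Big(\frac{\widetilde\lambda+\lambda}2\Big)^2\le4\{\sigma(\lambda)^2-\sigma_*^2\}+O(\ell^{-1}).$$

Under (9) this tends to zero. Since $\|\psi_t(a)-\psi_t(\lambda)\|_{L_4}\lesssim\sigma(a-\lambda)$, Lemma 1(i) gives $\Pi(\widetilde\lambda)-\Pi(\lambda)=o_p(1)$. □

**Proof of Theorem 2.** Condition on the training blocks and work on $\mathcal E_J$. Let $\psi'_t$ be $\widehat W^\top(x_t-\mu)(1-\widehat a^\top v_t)$ minus its expectation. Its moments of each fixed order are bounded.

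The sample means of $\widehat W^\top(x_t-\mu)$, $\widehat a^\top v_t$, and $\psi'_t$ are $O_p(T^{-1/2})$. Hence $|I_*|^{-1}\sum_t\|\widehat\psi_t-\psi'_t\|^2=O_p(T^{-1})$. By the Cauchy–Schwarz inequality, replacing $\widehat\psi_t$ with $\psi'_t$ changes $\widehat\Pi$ by $O_p(MT^{-1/2})$.

For $0\le k\le M$, the sequence $\psi'_t\psi_{t-k}^{\prime\top}$ has bounded fourth moments. Its mixing coefficient at distance $j>k$ is at most $\beta(j-k)$. The argument for Lemma 1(i) shows that the lag-$k$ sample autocovariance has $L_2$ error $O(\{(k+1)/T\}^{1/2})$. These errors sum to $O(M^{3/2}T^{-1/2})=o(1)$.

The autocovariances decay geometrically, so the Bartlett weights introduce a bias of $O(M^{-1})$. Thus $\widehat\Pi$ is consistent for the long-run covariance matrix of $\psi'_t$. That matrix is $\Pi(\widetilde\lambda)+o(1)$ by Lemma 1(i), because $\|\psi'_t-\psi_t(\widetilde\lambda)\|_{L_4}=o(1)$. □

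**Proof of Theorem 3.** We construct two indistinguishable mixtures of laws in $\mathcal P_T$ whose risk prices have opposite signs. Put

$$L_0=L\wedge T^{1/3},\qquad k=L_0^2\vee\log p,\qquad \tau^2=\frac{c_0\log p}{32T},\qquad \theta=\frac{\tau L_0}2,$$

$$w=\frac{c_0^2}{256}\min\{\Delta,(\log p)^{1/2}\},\qquad \phi=\frac{w}{\theta T^{1/2}}.$$

Then $\theta\to0$ and $\phi\le1$. We also have

$$w\le\frac{c_0^2}{256}\,BL_0^2\Lambda T^{-1/2}.$$

This is immediate if $L_0=L$. Otherwise it follows from $L_0^2T^{-1/2}=T^{1/6}\ge(\log p)^{1/2}$. Since $\Lambda\le c_0^{-1}\log p$,

$$\frac{2\phi}{\theta}=\frac{256\,wT^{1/2}}{c_0L_0^2\log p}\le B.\tag{A.2}$$

*Step 1: the laws.* Take orthonormal $q_1,q_2$ orthogonal to $\iota_n$. Let $X_{1t}$, $X_{2t}$, and the entries of $\varepsilon_t\in\mathbb R^p$ be i.i.d. standard normal. For $a\in\{-1,0,1\}^p$ and each choice of sign, set

$$r_t=\iota_n\gamma_0+n^{1/2}\{q_1X_{1t}+q_2(X_{2t}+\theta)\},\qquad g_t=X_{1t},\qquad h_t=\tau a(X_{2t}\mp\phi X_{1t})+\varepsilon_t.$$

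Then $\mu=\theta q_2$, $D_g=q_1$, and $D_h=\tau(q_2\mp\phi q_1)a^\top$. Suppose $m=\|a\|_1\in[k/2,2k]$. Equations (3) hold, with $\alpha=0$ and $D_h^\top D_e=0$, for

$$\lambda_g=\pm\theta\phi=\pm wT^{-1/2},\qquad \lambda_h=\frac{\theta a}{\tau m},\qquad \chi=\mp\frac{\phi a}{(1+\phi^2)\tau m},\qquad \|D_e\|^2=\frac1{1+\phi^2}.$$

Direct calculation gives $\|\lambda\|_1=\theta\phi+L_0/2\le L$ and $\sigma(\lambda)^2=\theta^2+L_0^2/(4m)\le1$. By (A.2),

$$\frac{\|\chi\|_1}L+\sigma(\chi)\le\frac{\phi}{2\theta}+\phi+\frac{\phi}{\sqrt2\,\theta}\le B.$$

Assumption A.1 holds with $K=2$, and (10) gives $\Pi(a')\ge\mathrm{Var}(y_t)\ge1$ for every $a'$. So these laws belong to $\mathcal P_T$.

*Step 2: the mixtures are close.* Draw the $a_j$ independently, equal to $1$ or $-1$ with probability $\pi/2$ each and zero otherwise, where $\pi=k/p\le1/2$.

The series $X_1,X_2\in\mathbb R^T$ have the same law under both signs. They determine, and are determined by, the observed $(r_t,g_t)$. Condition on them, and assume $\|X_1\|^2,\|X_2\|^2\le2T$, which has probability tending to one.

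Let $U_\pm=\tau(X_2\mp\phi X_1)$ and $R_U(y)=\exp(U^\top y-\|U\|^2/2)$. The $p$ control series are now i.i.d. Their density relative to $Q=\mathcal N(0,I_T)$ is

$$1-\pi+\pi F_\pm,\qquad F_\pm=\tfrac12(R_{U_\pm}+R_{-U_\pm}).$$

The derivative of $U\mapsto R_U$ in a unit direction $e$ has squared $L_2(Q)$ norm

$$\exp(\|U\|^2)\{1+(e^\top U)^2\}\le\exp(2\|U\|^2).$$

Also, $\|U_\pm\|^2\le8\tau^2T=(c_0/4)\log p$ and $\|U_+-U_-\|^2\le8\tau^2\phi^2T=32w^2/L_0^2$. Integrating along the segment from $U_-$ to $U_+$, and along its reflection, gives

$$\int(F_+-F_-)^2\,dQ\le32w^2L_0^{-2}p^{c_0/2}.$$

Both densities are at least $1/2$. The squared Hellinger distance for one series is therefore at most $\pi^2/2$ times this bound. For all $p$ series it is at most

$$16w^2\frac{k^2}{L_0^2}\,p^{c_0/2-1}\lesssim p^{-c_0/2}\log p\to0,$$

because $k^2/L_0^2\le L_0^2+\log^2p\le2p^{1-c_0}$.

Since $k\to\infty$, conditioning the prior on $m\in[k/2,2k]$ changes each mixture by $o(1)$. We obtain mixtures $P_\pm$ of laws in $\mathcal P_T$, with $\lambda_g=\pm wT^{-1/2}$, whose total variation distance tends to zero.

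*Step 3: conclusion.* If $\Delta\to\infty$, then $w\to\infty$. The sign of a uniformly root-$T$ consistent estimator would distinguish $P_+$ from $P_-$. This proves (ii).

For (i), pass to a subsequence on which $w$ is bounded away from zero, and suppose the statistics exist. Put $Z_\pm=\check\Pi^{-1/2}(T^{1/2}\check\lambda_g\mp w)$. Then $Z_\pm$ is asymptotically standard normal under $P_\pm$, and so both are under $P_+$. Hence $\mathrm E_{P_+}(\arctan Z_--\arctan Z_+)\to0$.

Since $Z_-\ge Z_+$ and both are tight, $Z_--Z_+=2w\check\Pi^{-1/2}$ tends to zero in probability. This contradicts $\check\Pi=O_p(1)$. □

### A.4 Proof of Lemmas

**Lemma 1.** *Under Assumption A.1, let $Z_t$ and $Z'_t$ be mean-zero vector functions of $(r_t,f_t)$, possibly depending on $T$.*

*(i) We have $|\mathrm EZ_t^\top Z'_{t+k}|\lesssim e^{-|k|/(2K)}\|Z_t\|_{L_4}\|Z'_t\|_{L_4}$. In particular, $\mathrm E\|\sum_{t\in I}Z_t\|^2\lesssim|I|\,\|Z_t\|_{L_4}^2$ for every index set $I$. In dimension $d$, the long-run covariance matrices of $Z_t$ and $Z'_t$ differ by $O\{\|Z_t-Z'_t\|_{L_4}(\|Z_t\|_{L_4}+\|Z'_t\|_{L_4})\}$.*

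*(ii) Consider $O((p\vee T)^2)$ such functions, each with $\|Z_t\|_{L_q}\le A_Zq^2$ for all $q\ge2$. Let $I$ be an interval with $T/\log^4T\le|I|\le T$. With probability $1-O(T^{-1})$, all of them satisfy*

$$\Big\||I|^{-1}\sum_{t\in I}Z_t\Big\|\lesssim A_Z(\Lambda/|I|)^{1/2}.$$

*(iii) Suppose $Z_t\in\mathbb R^d$, $\|Z_t\|_{L_4}\lesssim1$, and its long-run covariance matrix satisfies $\Omega\succeq K^{-1}I_d$. Then $\Omega^{-1/2}|I_*|^{-1/2}\sum_{t\in I_*}Z_t\xrightarrow{\mathcal L}\mathcal N_d(0,I_d)$.*

*Proof.* (i) For $k\ne0$, integrate $z^\top z'$ against the difference between the joint law and the product law. The Cauchy–Schwarz inequality bounds the result by $2\beta(|k|)^{1/2}\|Z_t\|_{L_4}\|Z'_t\|_{L_4}$. The case $k=0$ is immediate. The other claims follow by summation and bilinearity.

(ii) Cut $I$ into stretches of length $k_T$, the last possibly shorter, and treat odd and even stretches separately. By (T1), each group may be taken to be independent at a cost of $T\beta(k_T)=O(T^{-1})$ in probability. This cost is paid once for the whole family.

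Apply (T2) and part (i) with $q=3\Lambda$. The sum over a group has $L_q$ norm

$$\lesssim A_Z\{(q|I|)^{1/2}+qT^{1/q}k_Tq^2\}\lesssim A_Z(\Lambda|I|)^{1/2},$$

because $\Lambda\le T^{1/6}$. By Markov's inequality, the sum exceeds $e$ times this bound with probability at most $(p\vee T)^{-3}$. A union bound completes the argument.

(iii) Alternate stretches of length $m=\lfloor T^{1/8}\rfloor$ with gaps of length $k_T$. The gaps and the leftover periods number $o(T)$, so their contribution is negligible by (i). By (T1), the stretches may be taken to be independent. The sum over each has covariance matrix $m\Omega+O(1)$ and third absolute moment $O(m^3)$. Lyapunov's ratio is $O(m^2T^{-1/2})=o(1)$. □

Lemmas 2–5 assume the conditions of Theorem 1, without (9).

**Lemma 2.** *Let $\mathcal E_j$ be the event on which, for all $0\le i\le j$ and all $a$,*

$$\|\bar x^{(i)}-\mu\|\le\frac{(i\vee1)\delta}4,\qquad \|(\widehat D^{(i)}-D)a\|\le\frac{(i\vee1)\delta}4\,\frac{\|a\|_1}L,\tag{A.3}$$

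$$|\widehat\sigma(a)-\sigma(a)|\le\frac{\|a\|_1}{\ell L}.\tag{A.4}$$

*Then $\mathrm P(\mathcal E_J)\to1$. Moreover, for fixed $c$ and $a$ and every block, including $I_*$,*

$$\mathrm E|c^\top(\bar x^{(j)}-\mu)|\lesssim\frac{\|c\|}{|I_j|^{1/2}},\qquad \mathrm E|c^\top(\widehat D^{(j)}-D)a|\lesssim\frac{\|c\|\sigma(a)}{|I_j|^{1/2}}.\tag{A.5}$$

*Proof.* Minkowski's inequality and Assumption A.1 give $\|x_t-\mu\|_{L_q}\lesssim\nu q$. On each training block, apply Lemma 1(ii) to $x_t-\mu$ and to the centered products $(x_t-\mu)v_{kt}$, with $A_Z\lesssim\nu$. Apply it also to $v_{kt}$ and to the centered products $v_{kt}v_{k't}$, with $A_Z\lesssim1$. The total failure probability is $O(J/T)$.

Outside this failure event, $\bar x^{(i)}-\mu$ and every column of $\widehat D^{(i)}-D$ have norm

$$\lesssim\nu(\Lambda/|I_i|)^{1/2}\lesssim(i\vee1)\delta/(L\ell^{1/2}).$$

This proves (A.3). The entries of the factor covariance matrix are estimated on $I_0$ with error

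$$\lesssim(\ell\Lambda/T)^{1/2}\le\ell^{1/2}\Delta/L^2=o\{(\ell L)^{-2}\}.$$

Since $|\widehat\sigma(a)-\sigma(a)|^2\le|\widehat\sigma(a)^2-\sigma(a)^2|$, (A.4) follows.

For (A.5), apply Lemma 1(i) to $c^\top(x_t-\mu)$, to $a^\top v_t$, and to their centered product. Their $L_4$ norms are $O(\|c\|)$, $O(\sigma(a))$, and $O(\|c\|\sigma(a))$. □

**Lemma 3.** *We have $\|D_e^\top D_g-D_e^\top D_e\|\lesssim B\delta$. Uniformly over $\|a\|_1\le2L$,*

$$D_e^\top(\mu-Da)=D_e^\top D_g(\lambda_g-a_g)+O(\zeta).\tag{A.6}$$

*On $\mathcal E_0$,*

$$\|\mu-D\widetilde\lambda\|\le3\delta/2,\qquad \sigma(\widetilde\lambda)\le\sigma(\lambda)+2/\ell,\qquad \|\widetilde\lambda_g-\lambda_g\|\lesssim\delta.$$

*Proof.* Assumption A.3 gives $\|D_e^\top D_hb\|\lesssim\zeta\|b\|_1/L$. Taking $b=\chi_k$ proves the first claim. Taking $b=\lambda_h-a_h$, and using $\|D_e^\top\alpha\|\le\zeta$, proves (A.6).

On $\mathcal E_0$ we have $\|\bar x^{(0)}-\widehat D^{(0)}\lambda\|\le K\epsilon+\delta/2\le\delta$. So $\lambda$ is feasible in Step 1, and $\widehat\sigma(\widetilde\lambda)\le\widehat\sigma(\lambda)$. The first two bounds follow from (A.3) and (A.4). The third follows from (A.6) with $a=\widetilde\lambda$, because $B\delta\to0$ makes the inverse of $D_e^\top D_g$ bounded. □

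**Lemma 4.** *On $\mathcal E_0$, each column of $G$ can be written as*

$$G_k=\widehat D^{(0)}c_k+R_k,\qquad c_k\in\mathbb R^p,\quad \widehat N(c_k)\lesssim B,\quad \|R_k\|\le B\delta/2.\tag{A.7}$$

*Moreover, $\|G\|^2\lesssim B\kappa$, $\|\widehat D_e^\top\widehat D_e-D_e^\top D_e\|\lesssim B\kappa$, and $\|\widehat W-W\|=o(1)$.*

*Proof.* Put $c_k=\chi_k-\widehat\chi_k$ and $R_k=\widehat D^{(0)}_{g,k}-\widehat D^{(0)}\chi_k-D_{e,k}$. The identity in (A.7) holds by definition, and (A.3) gives $\|R_k\|\le\delta(1+BL)/(4L)\le B\delta/2$.

By (A.4), $\widehat N(\chi_k)\le2B$. Comparing the objective (6) at $\widehat\chi_k$ and at $\chi_k$ yields

$$\|D_{e,k}+G_k\|+\kappa\widehat N(\widehat\chi_k)\le\|D_{e,k}\|+3B\kappa.\tag{A.8}$$

By Assumption A.3 and (A.3),

$$\|D_e^\top G_k\|\lesssim(\zeta+\delta)\|c_k\|_1/L+B\delta\lesssim\delta\{B+\widehat N(\widehat\chi_k)\}.$$

Also, $\|D_{e,k}+G_k\|\ge\|D_{e,k}\|-|D_{e,k}^\top G_k|/\|D_{e,k}\|$. Substituting into (A.8) gives

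$$\kappa\widehat N(\widehat\chi_k)\lesssim B\kappa+\delta\widehat N(\widehat\chi_k).$$

Since $\kappa/\delta=\ell\to\infty$, we obtain $\widehat N(\widehat\chi_k)\lesssim B$. This proves (A.7), and also $\|D_e^\top G\|\lesssim B\delta$.

Using (A.8) again, together with $B\kappa\to0$,

$$\|G_k\|^2=\|D_{e,k}+G_k\|^2-\|D_{e,k}\|^2-2D_{e,k}^\top G_k\lesssim B\kappa.$$

The remaining claims follow by expanding $(D_e+G)^\top(D_e+G)$. □

The next lemma is the step that improves on the product of the two error rates.

**Lemma 5.** *On $\mathcal E_J$, $\|\widehat a-\widetilde\lambda\|_1/L+\sigma(\widehat a-\widetilde\lambda)\lesssim\ell^{-1}$. Furthermore,*

$$G^\top(\mu-D\widehat a)=O_p\big\{B\kappa\delta+(\ell B\kappa/T)^{1/2}+T^{-1}\big\}=o_p(T^{-1/2}).$$

*Proof.* Let $\rho_j=e_j-\widehat D^{(0)}b_j$ be the residual in round $j$.

*Step 1: contraction.* Comparing the objective (6) at $b_j$ and at zero gives

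$$\|\rho_j\|+j\kappa\widehat N(b_j)\le\|e_j\|.$$

On $\mathcal E_1$, Lemma 3 and (A.3) give $\|e_1\|\le2\delta$. On $\mathcal E_{j+1}$,

$$\|e_{j+1}\|\le\frac{(j+2)\delta}4\,\frac{\|b_j\|_1}L\le\frac{(j+2)\delta}{4j\kappa}\|e_j\|\le\frac12\|e_j\|.$$

Hence, on $\mathcal E_j$,

$$\|e_j\|\le2^{2-j}\delta,\qquad\text{and for }j<J,\qquad \|\rho_j\|\le2^{2-j}\delta,\quad \widehat N(b_j)\le2^{2-j}/\ell.\tag{A.9}$$

By (A.4), $\sigma(b_j)\le\widehat N(b_j)$. Summing over $j$ proves the first claim.

*Step 2: an exact decomposition.* Define the sampling errors

$$\omega_1=(\bar x^{(1)}-\mu)-(\widehat D^{(1)}-D)\widetilde\lambda,\qquad \omega_{j+1}=-(\widehat D^{(j+1)}-D)b_j.$$

Then $\mu-D\widetilde\lambda=e_1-\omega_1$, and (7) gives $Db_j=e_j-e_{j+1}-\rho_j+\omega_{j+1}$. The sum telescopes:

$$\mu-D\widehat a=e_J+\sum_{j<J}\rho_j-\sum_{j\le J}\omega_j.\tag{A.10}$$

By (A.9) and the choice of $J$, $\|G^\top e_J\|\lesssim T^{-1}$ on $\mathcal E_J$.

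*Step 3: the residuals.* Optimality of $b_j$ and the triangle inequality for $\widehat N$ imply that, for all $c\in\mathbb R^p$ and real $u$,

$$\|\rho_j-u\widehat D^{(0)}c\|-\|\rho_j\|\ge-j\kappa|u|\widehat N(c).$$

Letting $u\to0$ from both sides gives

$$|\rho_j^\top\widehat D^{(0)}c|\le j\kappa\widehat N(c)\|\rho_j\|,$$

which is also true when $\rho_j=0$. Take $c=c_k$ from (A.7). On $\mathcal E_J$,

$$\sum_{j<J}|G_k^\top\rho_j|\le\sum_{j<J}\{j\kappa\widehat N(c_k)+\|R_k\|\}\|\rho_j\|\lesssim B\kappa\delta\sum_{j\ge1}j2^{-j}\lesssim B\kappa\delta.$$

*Step 4: the sampling errors.* The matrix $G$, the vectors $\widetilde\lambda,b_1,\ldots,b_{j-1}$, and the event $\mathcal E_{j-1}$ depend only on blocks $I_0,\ldots,I_{j-1}$. They are therefore independent of block $I_j$.

On $\mathcal E_{j-1}$ we have $\|G\|\lesssim(B\kappa)^{1/2}$ and $\sigma(\widetilde\lambda)\lesssim1$, and $\sigma(b_{j-1})\lesssim2^{-j}$ for $j\ge2$. Applying (A.5) conditionally, with $|I_j|^{-1/2}\lesssim j(\ell/T)^{1/2}$, gives

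$$\mathrm E\big[\|G^\top\omega_j\|\,1_{\mathcal E_{j-1}}\big]\lesssim j2^{-j}(\ell B\kappa/T)^{1/2}.$$

These bounds are summable in $j$, and $\mathcal E_J\subseteq\mathcal E_{j-1}$. Combining the three terms of (A.10) and using (A.1) proves the second claim. □

### A.5 Proof of Propositions

**Proof of Proposition 1.** We may assume $\phi_{\min}(k)>0$. Take any set $S$ of $k$ controls. Their sample covariance matrix $\widehat\Sigma_S$ is invertible, since a combination with zero sample variance would have zero sample covariance with returns.

The joint sample covariance matrix of returns and these controls is positive semidefinite. Hence $\widehat\Sigma_r\succeq\widehat C_S\widehat\Sigma_S^{-1}\widehat C_S^\top$. Taking traces,

$$n^{-1}\mathrm{tr}\,\widehat\Sigma_r\ge\phi_{\min}(k)\,\mathrm{tr}\,\widehat\Sigma_S^{-1}\ge\phi_{\min}(k)\,k^2/\mathrm{tr}\,\widehat\Sigma_S.$$

This proves the inequality.

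Under (F2),

$$\mathrm{Var}(r_{it})=\beta_{g,i\cdot}C_{g,i\cdot}^\top+\beta_{h,i\cdot}C_{h,i\cdot}^\top+\mathrm{Var}(u_{it})\lesssim s.$$

The expected sample variance is at most the population variance, so $n^{-1}\mathrm{tr}\,\widehat\Sigma_r=O_p(s)$. Apply the inequality with $k=\lfloor l_ns\rfloor\wedge p$. By (F1), $k=O(s)$, and hence $p=O(s)$ because $l_n\to\infty$. With bounded average variance, the same argument gives $p=O(1)$. □

**Proof of Proposition 2.** The preceding proof and (1) give $p=O(s)$ and Assumption A.1(c) with $\nu\asymp s^{1/2}$. Thus (F1) eventually applies to all vectors. Minimizing over the intercept shows that the full-sample estimate satisfies $\|\widehat D_hb\|^2\ge K_1\|b\|^2$ for all $b$, with probability approaching one.

By Lemma 1(ii), $\|\widehat D_h-D_h\|=O_p\{\nu(p\Lambda/T)^{1/2}\}=o_p(1)$. Hence $\lambda_{\min}(D_h^\top D_h)\gtrsim1$.

Let $\chi$ and $D_e$ be the exact least-squares coefficient and residual in (3), so that $\zeta=0$. Both are bounded in norm, because $\|D_g\|\lesssim1$.

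The matrix $D_e$ is also the residual from regressing $E=n^{-1/2}(I_n-n^{-1}\iota_n\iota_n^\top)C_e$ on $D_h$. By (F2) and (F3), $\lambda_{\min}(E^\top E)\gtrsim1$ and $\|D_h^\top E\|^2\lesssim p/n=o(1)$. Therefore $\lambda_{\min}(D_e^\top D_e)\gtrsim1$, and

$$\|Da\|^2=\|D_ea_g\|^2+\|D_h(\chi a_g+a_h)\|^2\gtrsim\|a\|^2.$$

The bound on $\mathrm{Cov}(r_t,m_t)$ gives $\|D\lambda\|\lesssim1$, so $\|\lambda\|\lesssim1$. Since $\sigma(a)\lesssim\|a\|$ and $\|a\|_1\lesssim s^{1/2}\|a\|$, Assumptions A.2 and A.3 hold with $L\asymp s^{1/2}$ and $B\asymp1$. Then $\Delta\lesssim s^2\Lambda T^{-1/2}=o(1)$ by (1). Any $a$ with $\|\mu-Da\|\le2\delta$ satisfies $\sigma(a-\lambda)\lesssim\delta=o(1)$, which proves (9).

Finally, $\mathrm{Cov}(y_t,v_t)=W^\top D=(I_d:0)$. The projection of $y_t$ on $v_t$ is therefore $\Sigma_z^{-1}z_t$, and

$$y_t=\Sigma_z^{-1}z_t+n^{-1/2}W^\top u_t.$$

The last term tends to zero in $L_2$. By Assumption A.1(b), the other two terms have bounded moments of every fixed order, so it tends to zero in $L_8$ by interpolation. Its product with $m_t$ then tends to zero in $L_4$, and Lemma 1(i) completes the proof. □
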